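# Convex Debiasing of Underreported Counts Requires Matched Power Links

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-based debiasing estimates true counts $n_i$ and discovery probabilities $p_i$ from observations $y_i\sim\mathrm{Binomial}(n_i,p_i)$. The GRAUD method of Jiang and Xie is convex in $(\log n,\log p)$, but its data term depends only on the product $np$. We determine all pairs of link functions for which a convex loss can separate the two factors. When counts are of order $N$ and all nodes share their parameters, a bounded number of nodes suffices exactly when the links are $(n^{-\alpha},p^{\alpha})$ or $(\log n,\log p)$. For every other pair, including log and logit, the best convex loss needs $e^{\Theta(N)}$ nodes. For the pair $(1/n,p)$ we give an explicit convex loss that identifies both parameters over their whole range, together with a recovery bound on arbitrary graphs. In GRAUD's coordinates, no convex loss of at most exponential growth identifies both over the whole range.

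## 1 Introduction

Crime records and case counts capture an unknown fraction of the events that occur. To correct such data, Jiang and Xie [1] model the true counts by a regression and require the discovery probabilities to vary smoothly on a graph. Their method, GRAUD, works with $u=\log n$ and $v=\log p$ and fits each observation with the convex loss $(\log y-u-v)^2$.

This loss does not change when $n$ is doubled and $p$ is halved. GRAUD therefore needs a null-space condition, which forbids an intercept in the regression. The binomial law has no such invariance, since its variance is $np(1-p)$. Its likelihood separates the factors but does not give a convex program.

Can one loss be convex and also separate $n$ from $p$? The answer depends on the coordinates, and these are dictated by the model: the regression and the smoothness penalty are each convex in a chosen link function. We show that the two links must be matched. The curves $np=\text{constant}$ must become straight lines, and otherwise convexity has an exponential cost.

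### 1.1 Related work

The binomial $n$ problem goes back at least to Haldane [2] and Fisher [3]. Olkin, Petkau and Zidek [4] studied the instability of the classical estimators. DasGupta and Rubin [5] proved that neither parameter has an unbiased estimator and quantified the slow convergence of the sample maximum. Posterior consistency for growing $n$ is treated in [6]. Hierarchical models of underreporting commonly pair a log link with a logit link [7].

The closest theory is that of property elicitation, where obstructions from mixtures of distributions go back to Osband [8]. Finocchiaro and Frongillo [9] showed that, for finite outcomes, essentially every continuous real-valued property elicited by some loss is elicited by a convex one. Finocchiaro, Frongillo and Waggoner [10] bound the dimension of a convex surrogate when its coordinates are free. In linear regression, Feng et al. [11] find the most efficient convex loss, and Compton and Schramm [12] prove a polynomial barrier for convex losses of the residual.

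In our problem two dimensions suffice, and the obstruction comes from the coordinates alone. The lower bound assumes no smoothness, growth condition or exact consistency of the loss. To our knowledge, the question has not been considered before. Our constructions borrow Huber's use of a perspective function to estimate scale [13]. The lower bound uses hypercontractivity [14] and a truncated-mean argument in the spirit of Kesten and Maller [15].

Section 2 defines the problem and Section 3 presents the reciprocal loss. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. Proofs are in the Appendix.

## 2 Problem setting

A graph on $M$ nodes has Laplacian $L$, and we observe independent counts $y_i\sim\mathrm{Binomial}(n_i,p_i)$. The design $X\in\mathbb R^{M\times K}$ is known, and $H$ is the projection onto the orthogonal complement of its column space.

Fix compact intervals $\mathcal I\subset(0,\infty)$ and $\mathcal J\subset(0,1)$ with nonempty interiors. For a positive integer $N$, let
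$$\Theta_N=\{(n,p): n\in\mathbb N,\ n/N\in\mathcal I,\ p\in\mathcal J\}.$$
*Links* are continuous, strictly monotone functions $f:\mathcal I\to\mathbb R$ and $g:\mathcal J\to\mathbb R$. They define coordinates
$$\theta(n,p)=(a,b)=(f(n/N),\,g(p)).$$
For a power or logarithmic $f$, dividing by $N$ is only an affine change.

A *convex loss* is any family of convex, lower semicontinuous functions $\ell(y;\cdot):\mathbb R^2\to(-\infty,\infty]$, indexed by $y=0,1,\dots$. It may depend on $N$ and on the target accuracy. Infinite values allow constraints such as GRAUD's $n\ge y$. We consider programs of the form
$$\min_{a,b\in\mathbb R^M}\ \sum_{i=1}^M\ell(y_i;a_i,b_i)+\lambda_1 b^TLb+\lambda_2a^THa. \tag{1}$$

The simplest instance has a connected graph, $X=\mathbf 1$, and the same $(n,p)$ at every node. Both penalties vanish at the truth. Enforcing them exactly gives the *pooled program*
$$\min_{\theta\in\mathbb R^2}\ \sum_{i=1}^M\ell(y_i;\theta). \tag{2}$$
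Here only the loss can separate $n$ from $p$.

We say that (2) *succeeds* if it has a minimizer and all its minimizers are at distance less than $\delta$ from $\theta(n,p)$. Let $M^*(N,\delta,\eta)$ be the least $M_0$ for which some convex loss succeeds with probability at least $1-\eta$, for every $(n,p)\in\Theta_N$ and every $M\ge M_0$.

Write $h_\alpha(x)=(x^\alpha-1)/\alpha$ and $h_0=\log$. The links are *matched* if, for some $\alpha\in\mathbb R$, $f$ is an affine function of $h_{-\alpha}$ and $g$ is an affine function of $h_\alpha$.

## 3 Proposed debiasing algorithm: the reciprocal loss

The case $\alpha=1$ has a particularly simple solution. With $r=1/n$, define
$$\ell_{\rm rec}(y;r,p)=\frac{p^2}{2r}-yp-\binom y2\log(1-r). \tag{3}$$
Each term is convex in $(r,p)$.

For the graph problem, assume $N\min\mathcal I\ge2$ and put $a_i=N/n_i$. We solve
$$\min_{1/a_i\in\mathcal I,\ p_i\in\mathcal J}\ \sum_i\ell_{\rm rec}(y_i;a_i/N,p_i)+\lambda_1p^TLp+\lambda_2a^THa. \tag{4}$$
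The objective is smooth and convex on a box, so projected gradient descent with a small enough step converges to a global minimizer.

**Algorithm 1.** Start from a feasible $(a,p)$ and repeat the following steps, with powers and ratios taken entrywise.

1. Compute $d_a=-Np^2/(2a^2)+\binom y2/(N-a)+2\lambda_2Ha$.
2. Compute $d_p=Np/a-y+2\lambda_1Lp$.
3. Move $(a,p)$ along $-(d_a,d_p)$ and clip to the box.

At convergence, return $\hat n=N/a$ and $\hat p=p$.

## 4 Theoretical Analysis

### 4.1 Properties of the binomial family

If $n'\sim\mathrm{Binomial}(n,s)$ and $y\mid n'\sim\mathrm{Binomial}(n',p')$, then $y\sim\mathrm{Binomial}(n,sp')$. One binomial law is therefore a mixture of others with almost the same mean. The first lemma says that $y$ cannot reliably detect a rare event concerning $n'$. It is a case of the hypercontractivity theorem of [14].

**Lemma 1.** *For $s,p'\in(0,1)$ there is $\kappa\in(0,1)$, independent of $n$, such that every event $\mathcal B$ determined by $n'$ satisfies*
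$$\mathbb E\big[\mathbb P(\mathcal B\mid y)^2\big]\le\mathbb P(\mathcal B)^{1+\kappa}.$$

The second lemma reduces to a functional equation of classical type [16].

**Lemma 2.** *If the links are not matched, there are three interior points $(x_j,p_j)$ of $\mathcal I\times\mathcal J$ with equal products $x_jp_j$ whose images $z_j=(f(x_j),g(p_j))$ are not collinear.*

### 4.2 Classification of links

Our main result is a dichotomy.

**Theorem 1.**

**(a)** *If the links are matched, then $\limsup_{N\to\infty}M^*(N,\delta,\eta)<\infty$ for all $\delta,\eta>0$.*

**(b)** *If they are not matched, there are $\delta_0,c,C>0$ such that, for fixed $0<\delta\le\delta_0$ and $0<\eta\le10^{-3}$ and all large $N$,*
$$e^{cN}\le M^*(N,\delta,\eta)\le e^{CN}.$$
*Moreover, for each integer $M_0\in[2,e^{cN}]$, every convex loss fails with probability greater than $10^{-3}$ for some $(n,p)\in\Theta_N$ and some $M\in[M_0,M_0^C]$.*

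The idea behind (b) is geometric. A convex function minimized near $z_j$ satisfies a certain linear inequality, and the three inequalities are incompatible. By thinning, a single binomial law is a mixture of laws near $z_1$, a mixture of laws near $z_2$, and a mixture of laws near $z_3$. Its expected loss should then satisfy all three. The difficulty is that an arbitrary loss can be enormous on rare observations, so its expectation need not describe a finite sample. Truncation and Lemma 1 resolve this.

**Remark 1.** Part (b) also covers fixed finite penalties on the complete graph with edge weights $1/M$ and $X=\mathbf 1$. There $L=H=I-\mathbf{11}^T/M$, and the node averages of the solutions of (1) are the solutions of (2) for the convex loss
$$\tilde\ell(y;\bar a,\bar b)=\min_{a,b}\{\ell(y;a,b)+\lambda_2(a-\bar a)^2+\lambda_1(b-\bar b)^2\}.$$

**Remark 2.** The obstruction concerns convexity in prescribed coordinates. It is not a computational hardness result, since one can solve the pooled problem in matched coordinates and transform the answer. Applied to (1), that change of variables generally destroys the convexity of the penalties.

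### 4.3 Recovery guarantee

The losses in Theorem 1(a) are tailored to $\mathcal J$ and become accurate as $N$ grows. The reciprocal loss is exact over the whole parameter range.

**Proposition 1.** *For every integer $n\ge2$ and every $p\in(0,1)$, the expectation of (3) under $\mathrm{Binomial}(n,p)$ has the unique minimizer $(1/n,p)$ on $(0,1)^2$.*

GRAUD's coordinates are matched, but they admit no comparable loss.

**Theorem 2.** *Let $\ell(y;u,v)$ be finite and convex on $\{u>0,v<0\}$, with $|\ell(y;u,v)|\le C(u,v)^{y+1}$. Suppose that for every integer $n\ge2$ and every $p\in(0,1)$, the point $(\log n,\log p)$ minimizes the expected loss under $\mathrm{Binomial}(n,p)$. Then so does $(\log n+s,\log p-s)$, for every $s\ge0$.*

The reciprocal loss also works on general graphs, with no condition on the null spaces of $L$ and $H$.

**Theorem 3.** *Let $(n_i,p_i)\in\Theta_N$, $a_i=N/n_i$ and $\lambda_1,\lambda_2>0$. Every solution of (4) satisfies*
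$$\frac{\mathbb E\big[\|\hat a-a\|^2+\|\hat p-p\|^2\big]}{M}\le C\left(\frac{\lambda_1p^TLp+\lambda_2a^THa+K+\operatorname{tr}(I+\lambda_1L/N)^{-1}}{M}+\frac N{\lambda_2}+e^{-cN}\right),$$
*where $c,C>0$ depend only on $\mathcal I$ and $\mathcal J$.*

We do not claim that this rate is optimal.

## 5 Examples

### 5.1 Common links

| Coordinates | Origin | $M^*$ |
|---|---|---|
| $(n,p)$ | untransformed parameters | $e^{\Theta(N)}$ |
| $(\log n,p)$ | initial modelling assumptions of [1] | $e^{\Theta(N)}$ |
| $(\log n,\operatorname{logit}p)$ | customary regression links | $e^{\Theta(N)}$ |
| $(\log n,\log p)$ | GRAUD's coordinates | bounded |
| $(1/n,p)$ | Section 3 | bounded |

Jiang and Xie pass from $p^TLp$ to $v^TLv$ on the grounds that both measure smoothness. Theorem 1 gives a stronger reason: with a log link for $n$, only the log link for $p$ avoids the exponential cost. Keeping $p^TLp$ forces the reciprocal link for $n$.

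### 5.2 The reciprocal loss

In the pooled problem, let $\bar y$ and $s^2$ be the empirical mean and variance. The stationarity equations for (3) give
$$\hat n=\frac{\bar y^2}{\bar y-s^2},\qquad \hat p=\frac{\bar y}{\hat n}.$$
Thus the classical moment estimator, when it lies in the parameter range, solves a convex program. Program (4) extends it to graphs.

On a path, let $p_i$ be a fixed Lipschitz function of $i/M$, and let $n_i$ be the rounding of $N/(X\beta)_i$. Then
$$p^TLp=O(1/M),\qquad a^THa=O(M/N^2),\qquad \operatorname{tr}(I+ML)^{-1}=O(\sqrt M).$$
With $\lambda_1=NM$ and $\lambda_2=N^{3/2}$, the bound in Theorem 3 is $O((N+K)/M+M^{-1/2}+N^{-1/2})$, even if $X$ contains an intercept.

## 6 Conclusion

In the pooled problem, a convex loss separates counts from discovery probabilities with boundedly many nodes exactly when the links are matched powers. All other links need exponentially many nodes, as the sample maximum does. The pair $(1/n,p)$ admits an exact loss that extends the method of moments to graphs.

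Our lower bound does not cover a loss tuned to a single sample size. Nor does it cover finite penalties on sparse graphs, which couple neighboring observations. Losses of several observations are known to elicit more than losses of one [17], so the answer there may differ.

## Appendix

### A.1 Proof of Lemma 1

Let $\xi\sim\mathrm{Bernoulli}(s)$, and let $\zeta$ be its product with an independent $\mathrm{Bernoulli}(p')$ variable. We first find $q\in(1,2)$ such that
$$\|\mathbb E[\varphi(\xi)\mid\zeta]\|_2\le\|\varphi(\xi)\|_q\quad\text{for all }\varphi\ge0.$$
Normalize $\varphi=1+t\chi$, where $\chi$ is $\xi$ standardized and $t$ lies in a compact interval. The square of the left side is $1+\rho^2t^2$, with $\rho<1$ because $\zeta$ does not determine $\xi$.

The square of the right side is $1+(q-1)t^2+O(|t|^3)$, uniformly in $q\in[1,2]$. Hence there is $t_0>0$ such that the inequality holds for $|t|\le t_0$ and all $q\in[(3+\rho^2)/2,2]$. As $q\uparrow2$, that square tends uniformly to $1+t^2$, which handles $|t|\ge t_0$.

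Since $q\le2$, Minkowski's integral inequality extends the bound to functions of $n$ independent pairs $(\xi_i,\zeta_i)$. Take $n'=\sum\xi_i$, $y=\sum\zeta_i$ and $\varphi=\mathbf 1_{\mathcal B}$. Conditional Jensen gives the lemma with $\kappa=2/q-1$. ∎

### A.2 Proof of Lemma 2

Suppose no such triple exists. Put $F(s)=f(e^s)$ and $G(t)=g(e^t)$ on the corresponding open intervals. Every curve $s+t=m$ has a collinear image, so
$$G(m-s)=c(m)F(s)+d(m).$$
Strict monotonicity gives $c(m)\ne0$. Evaluating at two fixed values of $s$ shows that $c$ and $d$ are continuous.

Integrate against a smooth nonnegative bump $\chi(m)$ with small support. Locally in $s$,
$$F(s)\int c\chi=\int G(t)\chi(s+t)\,dt-\int d\chi .$$
So $F$ is smooth, and hence $G$ is smooth.

Differentiating gives $-G'(t)=c(s+t)F'(s)$ and $G''(t)=c(s+t)F''(s)$ for all $s,t$. By the first identity, neither $F'$ nor $G'$ vanishes anywhere. Therefore $G''(t)/G'(t)=-F''(s)/F'(s)$, and both sides equal a constant $\alpha$. Integrating shows that the links are matched. ∎

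### A.3 Two auxiliary lemmas

For $j=1,2,3$, define the convex cone $\mathcal C_j=\{S\in\mathbb R^3:S_j\ge\|S\|/4\}$.

**Lemma 3.** *Let $z_1,z_2,z_3\in\mathbb R^2$ be non-collinear with centroid $\bar z$, and put $w_j=\frac34z_j+\frac14\bar z$. For a finite convex function $F$, define $S(F)\in\mathbb R^3$ by*
$$S(F)_j=\tfrac13\big(F(w_1)+F(w_2)+F(w_3)\big)-F(w_j).$$
*There is $\delta_0>0$ such that, if $F$ has a minimizer and all its minimizers are within $2\delta_0$ of $z_j$, then $S(F)\in\mathcal C_j\setminus\{0\}$.*

*Proof.* Take $j=1$. The points $z_1,w_2,w_3$ are not collinear, and $w_1=\frac9{11}z_1+\frac1{11}w_2+\frac1{11}w_3$. If $\delta_0$ is small and $z^*$ is a minimizer, then $w_1$ is a convex combination of $z^*,w_2,w_3$ whose last two weights are at most $1/10$.

Put $e_k=F(w_k)-\min F\ge0$. Convexity gives $e_1\le(e_2+e_3)/10$. Hence
$$S(F)_1=\frac{e_2+e_3-2e_1}3\ge\frac4{15}(e_2+e_3),\qquad \|S(F)\|\le\|e\|\le\sqrt{1.01}\,(e_2+e_3),$$
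so $S(F)\in\mathcal C_1$. If $S(F)=0$, then $e_2=0$ and $w_2$ is a minimizer, which is impossible for small $\delta_0$. ∎

**Lemma 4.** *Let $T,T^{(1)},T^{(2)},\dots$ be i.i.d. in $\mathbb R^3$. For $x>0$, put $W=T/\max(x,\|T\|)$ and $\sigma^2=\mathbb E\|W\|^2$. Suppose that $0<\sigma^2\le10^{-4}/M_0$ for a positive integer $M_0$, and that*
$$\mathbb P\big(T^{(1)}+\dots+T^{(M)}\notin\mathcal C_j\big)\le10^{-3}\quad\text{whenever }M_0\le M\le\sigma^{-2}.$$
*Then $\mathbb EW_j\ge\sigma^2/40$.*

*Proof.* Let $m=\lfloor\sigma^{-2}\rfloor\ge2M_0$ and $S=W^{(1)}+\dots+W^{(m)}$. Call an index $i$ *large* if $\|T^{(i)}\|>x$. This has probability $q\le\sigma^2$.

In $xS$, each $T^{(i)}$ has a weight in $(0,1]$, equal to one unless $i$ is large. So $xS$ is a convex combination of the sums $\sum_{i\notin R}T^{(i)}$, where $R$ ranges over sets of large indices.

For a fixed set $R$, the event that all its indices are large is independent of the sum over its complement. Use a union bound over $|R|\le m/2$, and Markov's inequality for the event that more than $m/2$ indices are large. This gives
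$$\mathbb P(S\notin\mathcal C_j)\le10^{-3}(1+q)^m+2q\le0.003 .$$

Next let $V^2=\mathbb E\|S\|^2$, so that $V^2\ge m\sigma^2\ge1-10^{-4}$. Expand $\mathbb E\|S\|^4$ and group the terms by the 15 patterns of equality among the four indices. An index occurring once contributes a factor of at most $m\|\mathbb EW\|\le V$. A repeated index contributes at most $m\sigma^2\le1$, since $\|W\|\le1$. Thus
$$\mathbb E\|S\|^4\le15\max(1,V)^4\le16V^4.$$
Hölder's inequality gives $\mathbb E\|S\|\ge V/4$ and $\mathbb E[\|S\|;S\notin\mathcal C_j]\le2V(0.003)^{3/4}$. Therefore
$$m\,\mathbb EW_j\ge\tfrac14\mathbb E\|S\|-\tfrac54\mathbb E[\|S\|;S\notin\mathcal C_j]\ge0.03\,V\ge\tfrac1{40}.$$
Since $m\le\sigma^{-2}$, the lemma follows. ∎

### A.4 Proof of Theorem 1(b): lower bound

**Three representations of one law.** Take $(x_j,p_j)$ and $z_j$ from Lemma 2, and $\delta_0$ from Lemma 3. Set $p_0=\frac12\min_jp_j$ and $n_0=\lfloor Nx_1p_1/p_0\rfloor$, and let $y\sim\mathrm{Binomial}(n_0,p_0)$. For each $j$, this law can be generated by
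$$n'\sim\mathrm{Binomial}(n_0,p_0/p_j),\qquad y\mid n'\sim\mathrm{Binomial}(n',p_j). \tag{5}$$
Here $\mathbb En'=Nx_j+O(1)$.

Call $n'$ *typical* if $(n',p_j)\in\Theta_N$ and $\|\theta(n',p_j)-z_j\|<\delta_0$. By Hoeffding's inequality and the continuity of $f$, there is $c_1>0$ such that, for large $N$, $n'$ is atypical with probability at most $e^{-c_1N}$.

Let $\kappa$ be valid in Lemma 1 for all three representations. Choose $\gamma\ge3$ so large that, for every $M_0\ge2$, the number $\tau=M_0^{-\gamma}$ satisfies
$$2\tau+2\tau^{\kappa/2}(1+10^4M_0)<1/40. \tag{6}$$
Let $2\le M_0\le e^{c_1N/\gamma}$, so that $e^{-c_1N}\le\tau$. Suppose, for a contradiction, that some convex loss succeeds with probability at least $1-10^{-3}$ throughout $\Theta_N$, for all $M_0\le M\le\tau^{-4}$.

**Reduction to a finite loss.** Each $\ell(y;\cdot)$ is an increasing limit of finite convex functions. Consider a sample on which $\ell$ succeeds. The minimum of the objective on the circle of radius $\delta$ about the truth exceeds its value at some interior point. By compactness of the circle, the same holds for all sufficiently late approximations. By convexity, they succeed on that sample too.

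Only finitely many samples and parameters $(n',p_j)$ are used below. We may therefore assume that $\ell$ is finite.

**A common truncation.** Put $T(y)=S(\ell(y;\cdot))$. Its three coordinates sum to zero. The map $S$ is linear, so for typical $n'$ Lemma 3 shows that success at $(n',p_j)$ implies
$$\sum_{i=1}^M T(y_i)\in\mathcal C_j\setminus\{0\}. \tag{7}$$
Taking $M=M_0$ gives $\mathbb P(T(y)\ne0\mid n')\ge0.999/M_0$ for typical $n'$. Hence $\mathbb P(T(y)\ne0)\ge1/(2M_0)>\tau$.

By continuity in $x$, we can choose $x>0$ such that
$$W=\frac{T(y)}{\max(x,\|T(y)\|)}\quad\text{satisfies}\quad\mathbb E\|W\|^2=\tau .$$
This choice does not depend on $j$, and $W_1+W_2+W_3=0$.

**Every coordinate has positive mean.** Fix $j$, use (5), and write $\sigma^2(n')=\mathbb E[\|W\|^2\mid n']$. Let $\mathcal B$ be the event that $n'$ is atypical or $\sigma^2(n')>10^{-4}/M_0$. Markov's inequality gives $\mathbb P(\mathcal B)\le\tau(1+10^4M_0)$.

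Outside $\mathcal B$ we have
$$\mathbb E[W_j\mid n']\ge\sigma^2(n')/40-2\tau^2 .$$
If $\sigma^2(n')\ge\tau^4$, this follows from (7) and Lemma 4. Otherwise it follows from $\mathbb E[W_j\mid n']\ge-\sigma(n')$.

On $\mathcal B$ we use $W_j\ge\|W\|^2/40-2\|W\|$. Since $W$ is a function of $y$, Cauchy–Schwarz and Lemma 1 give
$$\mathbb E[\|W\|;\mathcal B]=\mathbb E\big[\|W\|\,\mathbb P(\mathcal B\mid y)\big]\le\tau^{1/2}\,\mathbb P(\mathcal B)^{(1+\kappa)/2}\le\tau^{1+\kappa/2}(1+10^4M_0).$$
Combining the two cases with (6),
$$\mathbb EW_j\ge\tau\Big(\frac1{40}-2\tau-2\tau^{\kappa/2}(1+10^4M_0)\Big)>0 .$$
This holds for $j=1,2,3$, contradicting $W_1+W_2+W_3=0$.

The last assertion of (b) follows with $c=c_1/\gamma$ and any $C\ge4\gamma$. It implies the lower bound on $M^*$. ∎

### A.5 Proof of Theorem 1(b): upper bound

We encode the sample maximum in a convex loss. After changing signs, assume that $f$ and $g$ increase. Let $\mathcal N=\mathbb N\cap N\mathcal I$ and $a_k=f(k/N)$ for $k\in\mathcal N$. Only values $y\le\max\mathcal N$ occur. For these, define
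$$\ell(y;a,b)=\max_{k\in\mathcal N}\Big\{\int_{\min g}^b\big(g^{-1}(s)-y/k\big)\,ds+\Lambda(2a_ka-a_k^2)\Big\}+\Lambda'a$$
when $b\in g(\mathcal J)$ and $a\ge a_{\max(y,\min\mathcal N)}$. Set $\ell=\infty$ elsewhere. This loss is convex.

Choose $\Lambda$ so large that, at each $a=a_n$, the maximum is attained by $k=n$. Then choose $\Lambda'$ so that $\ell$ is strictly increasing in $a$ on its domain.

Some $y_i$ equals $n$ with probability at least $1-\exp(-Mp^n)$. In that case the unique minimizer has $a=a_n$, and $g^{-1}(b)$ is the projection of $\bar y/n$ onto $\mathcal J$. Hoeffding's inequality and the uniform continuity of $g$ now give
$$M^*\le C_{\delta,\eta}\,(\min\mathcal J)^{-N\max\mathcal I},$$
which is at most $e^{CN}$ for large $N$. ∎

### A.6 Proof of Theorem 1(a)

**Construction.** After affine changes, $a=h_{-\alpha}(n/N)$ and $b=h_\alpha(p)$. Treat $n$ as a real variable and put $t=p^\alpha=1+\alpha b$. Define
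$$Z(y,\mu)=\sqrt y\,h_\alpha(y/\mu)\quad(y\ge1),\qquad Z(0,\mu)=0.$$
Then $tZ(y,np)$ is affine in $(a,b)$. For $y\ge1$ it equals $\sqrt y\,(y^\alpha n^{-\alpha}-p^\alpha)/\alpha$, or $\sqrt y\,(\log y-\log n-\log p)$ when $\alpha=0$.

For $\varepsilon>0$ and a positive integer $k$, set $\phi=t-\varepsilon b$, $w(b)=t^{2k}/\phi^{2k-1}$ and $c_k=(2k-1)!!$. Define
$$\ell(y;a,b)=w(b)Z(y,np)^{2k}+\psi(b),\qquad\psi'(b)=-c_k(1-p)^kw'(b).$$
The domain is $p\in\mathcal J$ and $n/N\in\mathcal I'$, where $\mathcal I'\subset(0,\infty)$ is a compact interval containing $\mathcal I$ in its interior.

**Convexity.** The first term is $(tZ)^{2k}/\phi^{2k-1}$. It is a perspective function of affine arguments, so it is convex when $\phi>0$. Direct differentiation gives
$$w'=\Big(\frac t\phi\Big)^{2k}\Big(\alpha-\varepsilon+\frac{2k\varepsilon}t\Big),\qquad -\psi'=c_k\Big[\frac{(1-p)t^2}{\phi^2}\Big]^k\Big(\alpha-\varepsilon+\frac{2k\varepsilon}t\Big).$$
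Choose $\varepsilon$ so small that, on $h_\alpha(\mathcal J)$, we have $\phi>0$ and the square bracket has a strictly negative logarithmic derivative. This is possible because both hold at $\varepsilon=0$.

For large $k$ the last factor is positive, and its logarithmic derivative stays bounded as $k\to\infty$. Fix $k$ so large that $w'>0$ and $-\psi'$ decreases. Then $\ell$ is convex.

**Accuracy.** First minimize over all candidates $(\mu',p')\in(0,\infty)\times\mathcal J$, where $\mu'=n'p'$. Since $w>0$, the estimate $\hat\mu$ minimizes
$$m(\mu')=\frac1M\sum_iZ(y_i,\mu')^{2k}.$$
The derivative of the averaged objective in $b$ is $w'(b)[m(\hat\mu)-c_k(1-p')^k]$. So $\hat p$ is the projection of $1-(m(\hat\mu)/c_k)^{1/k}$ onto $\mathcal J$.

Let $\mu=np$ be the true mean. The identity $h_\alpha(uv)=h_\alpha(u)+u^\alpha h_\alpha(v)$ gives
$$Z(y,\mu')=Z(y,\mu)+\omega x,\qquad\omega=(y/\mu)^{\alpha+1/2}\mathbf 1_{y\ge1},\qquad x=\sqrt\mu\,h_\alpha(\mu/\mu').$$

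Consider any sequence with $M,N\to\infty$ along which $n/N$ converges and $p\to p_*$. By the central limit theorem, $(Z(y,\mu),\omega)$ converges in law to $(\sqrt{1-p_*}\,G,1)$, with $G$ standard normal.

All moments converge as well. On $\{y\ge\mu/2\}$ we have $|Z|\le C|y-\mu|/\sqrt\mu$ and $\omega\le C$. The complement has exponentially small probability, and both variables are polynomially bounded in $N$.

By Chebyshev's inequality, the coefficients of $m$, viewed as a convex polynomial in $x$, converge in probability to those of $\mathbb E(\sqrt{1-p_*}\,G+x)^{2k}$. This limit has the unique minimizer $0$ and minimum $c_k(1-p_*)^k$. Hence $\hat\mu/\mu\to1$ and $\hat p\to p_*$ in probability.

With probability tending to one, the minimizers therefore lie in the domain of $\ell$ and within $\delta$ of the truth. Compactness of $\mathcal I\times\mathcal J$ makes this uniform over $\Theta_N$ as $\min(M,N)\to\infty$. ∎

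### A.7 Proof of Proposition 1

Let $r=1/n$ and $\mu=np$, so that $\mathbb E\binom y2=\mu^2(1-r)/2$. Then
$$\mathbb E\,\ell_{\rm rec}(y;r',p')=\frac{(p'-\mu r')^2}{2r'}-\frac{\mu^2}2\big[r'+(1-r)\log(1-r')\big].$$
The bracket is strictly concave and is maximized at $r'=r$. The first term is nonnegative and vanishes exactly when $p'=\mu r'$. ∎

### A.8 Proof of Theorem 2

Fix $\mu>0$ and put $\varphi_y(u)=\ell(y;u,\log\mu-u)$. As $u\to\infty$, the one-sided derivatives $\varphi_y^\pm(u)$ increase to a common limit $D(y)\in(-\infty,\infty]$. This limit does not depend on $\mu$, because a convex function has the same asymptotic slope along parallel rays in the interior of its domain [18, Theorem 8.5].

Let $\mathbb E_n$ denote expectation under $\mathrm{Binomial}(n,\mu/n)$. Optimality gives
$$\mathbb E_n\varphi_y^-(\log n)\le0\le\mathbb E_n\varphi_y^+(\log n)\le\mathbb E_nD(y).$$
For large $n$, the derivative $\varphi^-_y(\log n)$ is at least a fixed difference quotient of $\varphi_y$, and hence at least $-C^{y+1}$ for some $C$. The binomial probabilities are at most $\mu^y/y!$ and converge to $e^{-\mu}\mu^y/y!$.

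Fatou's lemma, applied to the first inequality, gives $\sum_yD(y)\mu^y/y!\le0$. In particular, the series converges absolutely. Dominated convergence, applied to $\mathbb E_nD(y)\ge0$, gives the reverse inequality.

The power series thus vanishes for all $\mu>0$, so $D\equiv0$. Every $\varphi_y$ is then nonincreasing. Moving from a minimizer in the direction $(1,-1)$ cannot increase the expected loss. ∎

### A.9 Proof of Theorem 3

Write $\mu_i=n_ip_i$, $e=y-\mu$, $\Delta_a=\hat a-a$, $\Delta_p=\hat p-p$, and $x=\Delta_p-(\mu/N)\odot\Delta_a$. The second derivative of $-\log(1-r)$ is at least one. Expanding (3), the loss at the estimate minus the loss at the truth is, at node $i$, at least
$$\frac{Nx_i^2}{2\hat a_i}+\binom{y_i}2\frac{\Delta_{a,i}^2}{2N^2}-e_ix_i+\zeta_i\Delta_{a,i},\qquad\zeta_i=\frac1{2N}\Big(e_i^2-y_i+\frac{y_i(y_i-1)}{n_i-1}\Big).$$
The pairs $(e_i,\zeta_i)$ are independent and centered, with $\mathbb Ee_i^2\le CN$ and $\mathbb E\zeta_i^2\le C$.

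Let $B$ count the nodes with $y_i<\max(2,\mu_i/2)$. The Chernoff bound gives $\mathbb EB\le CMe^{-cN}$. Put $\Pi=\lambda_1p^TLp+\lambda_2a^THa$ and
$$Q^2=N\|x\|^2+\|\Delta_a\|^2+\lambda_1\Delta_p^TL\Delta_p+\lambda_2\|H\Delta_a\|^2 .$$
Compare the objective at the solution with its value at the truth, using $\Delta_{a,i}^2\le C$ on the nodes counted by $B$. This gives
$$Q^2\le C\big(\Pi+B+|e^Tx|+|\zeta^T\Delta_a|\big). \tag{8}$$

Let $P$ project onto the span of $\mu\odot\operatorname{col}(X)$ and the eigenvectors of $L$ with eigenvalue at most $N/\lambda_1$. Put $e_\perp=(I-P)e$. Let $R$ vanish on those eigenvectors and act as $L^{-1/2}$ on the others. Then
$$e^Tx=(Pe)^Tx+(Re_\perp)^TL^{1/2}\Delta_p-e_\perp^T\big((\mu/N)\odot H\Delta_a\big).$$
Splitting $\Delta_a$ into $(I-H)\Delta_a$ and $H\Delta_a$, we obtain $|e^Tx|+|\zeta^T\Delta_a|\le CQ\,\Xi$, where
$$\Xi^2=\frac{\|Pe\|^2}N+\frac{\|Re_\perp\|^2}{\lambda_1}+\|(I-H)\zeta\|^2+\frac{\|e\|^2+\|\zeta\|^2}{\lambda_2}.$$

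If $\nu_1,\dots,\nu_M$ are the eigenvalues of $L$, the variance bounds give
$$\mathbb E\,\Xi^2\le C\Big(K+\sum_j\min\Big\{1,\frac N{\lambda_1\nu_j}\Big\}+\frac{MN}{\lambda_2}\Big).$$
The sum is at most $2\operatorname{tr}(I+\lambda_1L/N)^{-1}$. By (8), $Q^2\le C(\Pi+B+\Xi^2)$. Since $\|\Delta_a\|^2+\|\Delta_p\|^2\le CQ^2$, taking expectations completes the proof. ∎
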